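\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\err}{\mathtt{err}}
\newcommand{\util}{\mathtt{util}}
\newcommand{\Coll}{\mathsf{Coll}}
\newcommand{\Ind}{\mathsf{Ind}}

\begin{document}

\title{One Deletion Request Suffices:\\ A Short Proof of the Collectivity Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Users who coordinate their deletion requests can damage a model more than users who act alone. Cianfarani and Cohen proved that this \emph{collectivity gap} is at least $3/2$, first for nonadaptive requests by a Gaussian limit, and then for adaptive requests by an analysis of preemption. We obtain both results from one elementary calculation, in the same learning problem, by allowing a single deletion. The calculation also gives the optimal bound: with $m$ subpopulations the gap is exactly $m$. In addition, we replace their numerical bound of $1.064$ on the individual adaptivity gap by a bound of $13/12$ that can be checked by hand.
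\end{abstract}
\begin{IEEEkeywords}
Machine Unlearning, Deletion Requests, Stochastic Knapsack.
\end{IEEEkeywords}

\section{Introduction}
Data protection laws let people withdraw their records, and machine unlearning carries that withdrawal through to a trained model. How much the model suffers depends on which records are withdrawn, and so on what their owners know. Cianfarani and Cohen~\cite{CC} distinguish \emph{collective} requesters, who see the whole training set, from \emph{individual} ones, who see only their own records and the model. Two examples show why this matters from the very first request.

\vspace{4pt}
\noindent\textbf{Example 1 (Acting Alone).} A model has memorized facts supplied by its users, and one record may be withdrawn. Dana sees that the model knows her fact. She cannot tell whether someone else supplied it too, in which case her withdrawal would change nothing.

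\vspace{4pt}
\noindent\textbf{Example 2 (Acting Together).} The same users compare their records. If any fact was supplied exactly once, its owner withdraws it and the model forgets it.

\vspace{4pt}
With $m$ facts, the group has $m$ chances to find a unique record, while Dana has one. When unique records are rare, the group succeeds about $m$ times as often. Our main proof is this observation written out.

\subsection{Contributions}
How little is needed to separate the types of requesters?

\subsubsection{A Short Proof of the Collectivity Gap}
We take the main theorem of~\cite{CC} to be its separation of collective from individual requesters: for every $\epsilon>0$, the gap is at least $\frac32-\epsilon$ in both the nonadaptive and the adaptive case (Theorems~3 and~4 there). Theorem~\ref{thm:main} proves the two cases at once by dividing one probability by another. It exceeds $3/2$ on an explicit finite instance, and it uses no limit theorem and no structural result about adaptive strategies.

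\subsubsection{The Exact Gap}
The same calculation gives a lower bound tending to the number $m$ of subpopulations, and Theorem~\ref{thm:upper} matches it. This settles the two collectivity upper bounds listed as open in~\cite[Table~I]{CC}: no constant bound exists.

\subsubsection{An Adaptivity Gap Without Computation}
The other separation in~\cite{CC}, between adaptive and nonadaptive individuals, rests on a numerical evaluation. Theorem~\ref{thm:adapt} derives a slightly larger gap from the angle of a planar wedge. It is independent of the main proof.

\section{Related Work}
Machine unlearning goes back to Cao and Yang~\cite{CY}, and requests that react to published models to Gupta et al.~\cite{GJ}. The definitions and the learning problem below are those of Cianfarani and Cohen~\cite{CC}, whose problem draws on Feldman's model of memorization~\cite{Fel}.

\subsection{Earlier Proofs of the Gaps}
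The only earlier proofs we know are in~\cite{CC}. For collectivity, they take two equally frequent subpopulations and a budget equal to the mean size of each. A Gaussian limit and a case analysis give the nonadaptive bound. The adaptive bound then uses two further results: adaptivity does not help a collective, and on this instance an individual requester gains nothing by abandoning a partly deleted subpopulation. We keep their idea of identical subpopulations among which only a collective can spot a small one. What we change is the budget, and this removes the other steps.

For adaptivity, they introduce threshold strategies and locate a good instance by grid search. We use their strategy on a rounded and scaled version of their instance. Only the analysis is ours.

\subsection{Stochastic Knapsack}
As observed in~\cite{CC}, requesters face a knapsack problem whose item sizes are known to a collective and random to an individual. For general size distributions, knowing the sizes in advance can be worth an unbounded factor; see Dean, Goemans and Vondr\'ak~\cite{DGV} and the discussion by Balseiro and Brown~\cite{BB}. Theorem~\ref{thm:main} exhibits that known phenomenon under the constraints of the learning problem, where sizes are Poisson and values are proportional to mean sizes. No knapsack result is used in our proofs.

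\section{Modeling Deletion Requests}
\subsection{Notation and Problem Setup}
A dataset $D$ is a multiset of labeled records $(x,y)$. A learner $\alg$ publishes $\theta^0=\alg(D)$. In each round $t=1,\dots,k$, a \emph{requester} deletes one copy of one remaining record, if there is any, and the learner retrains from scratch and publishes $\theta^t$. The integer $k\ge1$ is the \emph{budget}.

\subsection{Types of Requesters}
\begin{definition}[Requesters~\cite{CC}]
A \emph{collective} requester may use all of $D$. An \emph{individual} requester fixes a deterministic score $s$ in advance, with no ties between distinct records, and in round $t$ deletes a remaining record maximizing $s((x,y),\theta^0,\dots,\theta^{t-1})$.

An \emph{adaptive} requester may use every model published so far. A \emph{nonadaptive} one fixes its deletion order on seeing $\theta^0$; if it is individual, it does so by sorting on $s((x,y),\theta^0)$.
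\end{definition}

As in the proofs of~\cite{CC}, a requester is free to ignore information that it is allowed to use.

\section{Goals of the Learner and Requester}
The learner wants a small population error $\err(\theta)$. The requester wants a large expected value of its \emph{utility}
\[\util=\err(\theta^k)-\err(\theta^0).\]

\begin{definition}[Gaps~\cite{CC}]
An instance $I$ consists of a learning problem and a budget. Write $\Coll(I)$ and $\Ind(I)$ for the best expected utilities of collective and individual requesters. The \emph{collectivity gap} is $\sup_I \Coll(I)/\Ind(I)$. It has two versions, according to whether both requesters are adaptive or both are nonadaptive. The \emph{adaptivity gap}, for individual or for collective requesters, is the corresponding supremum of the best adaptive utility divided by the best nonadaptive utility.
\end{definition}

\section{Characterizing the Instances}
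Table~\ref{tab:gaps} compares our bounds with the earlier ones. Both columns refer to the following family of instances.

\begin{table}[t]
\centering
\caption{Gaps in the subpopulation problem. With $m$ subpopulations, both collectivity gaps equal $m$.}
\label{tab:gaps}
\begin{tabular}{lcc}
\toprule
Gap & In~\cite{CC} & Here\\
\midrule
Adaptivity (collective) & $1$ & unchanged\\
Adaptivity (individual) & $\ge1.064$ & $\ge13/12$\\
Collectivity (nonadaptive) & $\ge3/2$ & $\infty$\\
Collectivity (adaptive) & $\ge3/2$ & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Learning Problem}
There are $m$ subpopulations, with rates $\lambda_1,\dots,\lambda_m>0$ and frequencies $p_i=\lambda_i/\sum_j\lambda_j$. Draw a uniform labeling $f:\{1,\dots,m\}\to\{0,1\}$ and counts $n_i\sim\mathrm{Poisson}(\lambda_i)$, all independently. The dataset contains $n_i$ copies of $(i,f(i))$, and a test point equals $(i,f(i))$ with probability $p_i$.

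The learner stores the labels of the subpopulations present and answers with a fair coin on the others. This is optimal, since it makes no mistakes on the former and the labels of the latter are uniform given the data. Thus $\theta^0$ consists of the set
\[S=\{i:n_i\ge1\}\]
and the restriction of $f$ to $S$. As in~\cite[Appendix~C]{CC}, a requester can see from the model when a subpopulation disappears.

\subsection{The Unlearning Problem}
Call $i\in S$ \emph{erased} if all its copies are deleted. Erasure raises the error on $i$ from $0$ to $\frac12$, and no other deletion changes the model. Hence
\begin{equation}\label{eq:util}
\util=\frac12\sum_{i\text{ erased}}p_i .
\end{equation}

\section{Theoretical Results}
We treat the gaps in the order of~\cite{CC}. The main proof, in Section~\ref{sec:main}, needs only the definitions and~\eqref{eq:util}.

\subsection{Adaptivity Gap (Collective)}
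This gap is $1$ for every learner and performance measure, because a collective can choose the best set to delete before retraining begins~\cite[Theorem~1]{CC}. That argument is already immediate. We neither alter nor use it.

\subsection{Adaptivity Gap (Individual)}
Suppose that, after erasing one large subpopulation, a requester must choose between a small one that surely fits the remaining budget and one worth twice as much that fits half the time. Chosen in advance, the two options are equally good. An adaptive requester can take the risk only when the odds favor it.

\begin{theorem}\label{thm:adapt}
Individual requesters have an adaptivity gap of at least $13/12>1.083$.
\end{theorem}
\begin{proof}
Take rates $(2L,2L,L)$ and $k=4L$, and let the integer $L$ tend to infinity. In units of $1/10$, erasing the three subpopulations is worth $2$, $2$ and $1$.

By Chebyshev's inequality, with probability $1-o(1)$ every count is within less than $L/3$ of its mean. Then all three subpopulations are present, and
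\[n_1+n_3<k,\qquad n_2+n_3<k,\qquad n_1+n_2+n_3>k.\]
We compute utilities on this event. Since they are bounded by $5$, the resulting error in expectation is $o(1)$, uniformly over requesters.

Let $A=\{n_1\le2L\}$ and $B=\{n_1+n_2\le4L\}$. By the central limit theorem, $(n_1-2L,n_2-2L)/\sqrt{2L}$ converges in distribution to a standard planar Gaussian, which is rotation invariant. In these coordinates $A$ and $B$ are the half-planes $z_1\le0$ and $z_1+z_2\le0$, which intersect in a wedge of $135^\circ$. So
\[\Pr[A]\to\tfrac12,\qquad\Pr[B]\to\tfrac12,\qquad\Pr[A\cap B]\to\tfrac38.\]

A nonadaptive individual requester deletes one subpopulation after another. When all three are present, its order depends only on $f$, which is independent of the counts. It earns $2+2\cdot\one_B$ if subpopulation $3$ comes last, and $3$ otherwise. In both cases the expectation is $3+o(1)$.

An adaptive individual requester can erase subpopulation $1$, and then turn to $2$ if $A$ holds and to $3$ if not. A score can implement this, since $n_1$ is the first round in which the model lacks subpopulation $1$. Its expected utility is
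\[2+2\Pr[A\cap B]+(1-\Pr[A])+o(1)\to\tfrac{13}{4}.\]
Dividing by $3$ proves the theorem.
\end{proof}

\subsection{Collectivity Gap (Nonadaptive and Adaptive)}\label{sec:main}
With a budget of one, there is no update to adapt to, so a single argument covers both versions of the gap.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $I$ have budget $k=1$ and $m$ subpopulations of equal rate $\lambda\ge1$, and put $r=\lambda e^{-\lambda}$. For adaptive and nonadaptive requesters alike,
\[\frac{\Coll(I)}{\Ind(I)}\ge m(1-r)^m.\]
In particular, both collectivity gaps exceed $3/2$, already with two subpopulations.
\end{theorem}
\begin{proof}
Call $i$ a \emph{singleton} if $n_i=1$. This happens with probability $r$, independently for each $i$. By~\eqref{eq:util}, a requester's expected utility is $1/(2m)$ times the probability that it deletes a singleton.

A collective requester can delete a singleton whenever one exists. It therefore succeeds with probability at least $mr(1-r)^{m-1}$, the probability that there is exactly one.

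For an individual requester, condition on $f$ and $S$. If $S$ is empty, the requester fails. Otherwise $f$ and $S$ determine $\theta^0$ and the distinct records in $D$, and hence the subpopulation $i\in S$ that the score selects. By independence, the conditioning says nothing about $n_i$ except that $n_i\ge1$. So the requester succeeds with probability at most
\[\Pr[n_i=1\mid n_i\ge1]=\frac{r}{1-e^{-\lambda}}\le\frac{r}{1-r}.\]

Dividing gives the bound. For $m=2$ and $\lambda=4$ we have $r<0.1$, so the ratio exceeds $2(0.9)^2=1.62$.
\end{proof}

\subsection{Collectivity Gap (Upper Bound)}
The theorem of~\cite{CC} is now proved. It takes only a few more lines to see that our instances are asymptotically the worst ones.

\begin{theorem}\label{thm:upper}
Over instances with $m$ subpopulations, both collectivity gaps equal $m$. Over all instances, both are infinite.
\end{theorem}
\begin{proof}
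Letting $\lambda\to\infty$ in Theorem~\ref{thm:main} gives the lower bound $m$. For the upper bound, take any rates and budget, and set $v_i=\frac{p_i}{2}\Pr[1\le n_i\le k]$. Erasing $i$ requires $1\le n_i\le k$, so $\Coll(I)\le\sum_iv_i$. A fixed order that starts with $i$ is individual and nonadaptive, and earns at least $v_i$. Hence $\Ind(I)\ge\max_iv_i\ge\Coll(I)/m$.
\end{proof}

The choice $k=1$ shortens the proof but is not the cause of the gap. The Appendix shows that the gap is $m$ for every fixed budget.

\section{Limitations and Future Work}
The gaps are worst-case ratios in a stylized problem. On the instances where our ratio approaches $m$, both utilities tend to zero, whereas on the instance of~\cite{CC} they tend to positive constants. Our results therefore do not predict a large loss of accuracy in practice, and they do not bear on the experiments in~\cite{CC}. We also have not determined the individual adaptivity gap, and have no reason to think that $13/12$ is its value.

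\appendix[Every Fixed Budget]
The following extension is not needed for any result above.

\begin{claim}
For all fixed $m,k\ge1$, both collectivity gaps over instances with $m$ subpopulations and budget $k$ equal $m$.
\end{claim}
\begin{proof}
The upper bound is in Theorem~\ref{thm:upper}. For the lower bound, give every subpopulation rate $\lambda\ge k$ and let $\lambda\to\infty$, so that $r:=\Pr[1\le n_1\le k]\to0$. The utility is $Z/(2m)$, where $Z$ is the number of erased subpopulations. A nonadaptive collective that starts with a smallest nonempty subpopulation has
\[\E Z\ge mr(1-r)^{m-1}=(m-o(1))\,r.\]

Now take any individual requester, and condition on $f$ and on a nonempty $S$. Run its score for $k$ rounds as if the model stayed at $\theta^0$ and every $i\in S$ stayed available. Let $k_i$ be the number of times $i$ is selected. These numbers are fixed by the conditioning and sum to $k$. The real run agrees with this one up to and including the first erasure, so $Z\ge1$ forces $n_i\le k_i$ for some $i\in S$.

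Since $\lambda\ge k$, the Poisson probabilities are nondecreasing on $\{1,\dots,k\}$, a fact also used in~\cite[Theorem~4]{CC}. Hence $\Pr[1\le n_i\le j]\le jr/k$ for $0\le j\le k$, and a union bound gives
\[\Pr[Z\ge1\mid f,S]\le\sum_{i\in S}\frac{k_i\,r/k}{1-e^{-\lambda}}=\frac{r}{1-e^{-\lambda}}.\]
Finally, $Z\ge2$ requires two counts in $\{1,\dots,k\}$, which has unconditional probability at most $m^2r^2$. As $Z\le m$,
\[\E Z\le\frac{r}{1-e^{-\lambda}}+m^3r^2=(1+o(1))\,r,\]
uniformly over individual requesters. The ratio is therefore at least $m-o(1)$.
\end{proof}

\end{document}
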